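# Recovering Unpublished Cross-Tabulations from Quantile Tables: Minimax Rates and Disclosure Design for Overlapping Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcome quantiles are commonly published for overlapping groups, with nothing reported for their intersections. Even the complete population quantile functions of the groups leave the outcome distribution in an intersection unidentified. We show that it can nevertheless be estimated consistently from the sample quantiles, because tables that share individuals share sampling errors. Suppose that $K\le N/\log^2N$ unrounded quantiles per group come from one i.i.d. sample of size $N$, that the number of groups is fixed, and that outcome densities on a common compact interval are bounded away from zero and have $s\ge1$ square-integrable derivatives. For binary classifications, we find the minimax rate for moments in an $r$-way intersection, both for evenly spaced quantiles and for the best data-independent, possibly randomized, design. When $r=2$, uniformly consistent estimation is possible exactly when $K\gg N^{1/(2s+1)}$ under even spacing, and exactly when $K\gg N^{1/(4s+2)}$ under the best design. When $r\ge3$, both thresholds equal $N^{(r-2)/(r-1)}$. The estimators also supply the cross-group covariances needed for quantile-only regression with overlapping groups.

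## 1. Introduction

A statistical release usually tabulates one sample several times. Test-score percentiles may appear by sex, by income status, and by region, so that every student contributes to three tables. The cross-tabulation is often missing. A user sees the scores of girls and of low-income students, but not those of low-income girls.

Iwasawa and Nakanishi (2026) develop regression analysis from quantile tables when the groups form a partition. Under smoothness conditions, $K\gg N^{1/4}$ evenly spaced quantiles give an asymptotically normal estimator whose variance can be estimated from the tables. They set overlapping groups aside, observing that cross-group covariances generally depend on joint information that marginal summaries lack. The obstacle looks fundamental: two populations can agree in every quantile of every published group and still have different means in an intersection.

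Three questions follow. Can the distribution in an unpublished intersection be estimated at all? How many quantiles does that take? Where should they be placed?

We answer them for a fixed collection of groups, unrounded quantiles from a common i.i.d. sample, and positive densities on $[0,1]$ with $s$ square-integrable derivatives. The upper bounds allow arbitrary overlap. The matching lower bounds concern one-way tables for binary attributes.

First, sample quantiles carry information that population quantiles do not. An individual who belongs to two groups shifts the ranks in both tables at the same outcome value. The local irregularities of the two tables are therefore correlated, in proportion to the density of the intersection at that value. Higher joint cumulants reveal higher intersections in the same way. We turn this into an explicit estimator that needs no restriction on interactions.

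Second, each order of interaction has its own disclosure threshold. For $K\le N/\log^2N$, the minimax error is the smaller of one and the following rate, up to constants.

| Intersection | Design | Rate | Error tends to zero exactly when |
|---|---|---|---|
| $r=2$ | evenly spaced | $K^{-1/2}+NK^{-(2s+1)}$ | $K\gg N^{1/(2s+1)}$ |
| $r=2$ | best randomized | $K^{-1/2}+(N/K^{4s+2})^{1/(4s+3)}$ | $K\gg N^{1/(4s+2)}$ |
| $r\ge3$ | either | $(N^{r-2}/K^{r-1})^{1/2}$ | $K\gg N^{(r-2)/(r-1)}$ |

Third, placement changes the exponent. For pairs of groups, randomly located clusters of levels reduce the required number of quantiles to its square root. This matters for regression. With $s=1$ and an even grid satisfying $N^{1/4}\ll K\lesssim N^{1/3}$, the regression estimator is asymptotically normal, but the cross-group covariances have no uniformly consistent estimator. A vanishing fraction of additional, clustered quantiles removes the difficulty.

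Work on aggregate data usually treats unpublished joint features as partially identified or restricts them by a model (King, 1997; Cross and Manski, 2002). Unknown covariances between published statistics are handled by Bonferroni or worst-case bounds (Moon, 2024; Cocci and Plagborg-Møller, 2021). The information about association in random margins has been studied for $2\times2$ tables (Plackett, 1977; Wakefield, 2004) and for samples whose pairing is lost (DeGroot and Goel, 1980; Bai and Hsing, 2005). Here a single release acts like many local tables, one for each stretch of the outcome axis. We know of no earlier recovery theorem or minimax bound for this problem.

Several ingredients have antecedents elsewhere. Estimating covariation from unaligned observation points is the problem of Hayashi and Yoshida (2005). Our use of roots of unity to isolate a cumulant comes from Good (1975). Hiding a variance inside a rough mean is the lower-bound idea of Wang et al. (2008). Hadar et al. (2019) bound what separately compressed samples reveal about a correlation.

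Section 2 defines the model and estimator. Section 3 gives upper bounds and the regression result, Section 4 gives the minimax rates, and Section 5 discusses limitations. Proofs are in the Supplemental Material.

## 2. Model and Estimation

Fix measurable sets of covariate values $\mathcal G_1,\dots,\mathcal G_G$, which may overlap, and write $X\in g$ for $X\in\mathcal G_g$. A *cell* $\omega$ consists of the covariate values with one given pattern of group memberships.

**Assumption 1 (Sampling and disclosure).** The pairs $(Y_i,X_i)$, $i\le N$, are i.i.d. The release contains $N$, the group sizes $n_g$, and the sample quantiles $\widehat Q_g(\tau_k)$ at levels $0<\tau_1<\dots<\tau_K<1$, where $1\le K\le N/\log^2N$. Here $\widehat Q_g(\tau)$ is the order statistic of rank $\lceil n_g\tau\rceil$ in group $g$.

**Assumption 2 (Smoothness).** For a known integer $s\ge1$ and a known $M\ge4$, every group has probability at least $1/M$. In every cell of positive probability, $Y$ has a density $f_\omega$ on $[0,1]$ with $1/M\le f_\omega\le M$ and $\|f_\omega^{(s)}\|_{L^2}\le M$.

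Let $\mathcal P_s(M)$ be this class of laws. Let $\Delta$ be the largest gap in $0,\tau_1,\dots,\tau_K,1$. The *even grid* is $\tau_k=k/(K+1)$. A *randomized design* gives each group its own set of at most $K$ levels, drawn publicly and independently of the data. We write $a\gg b$ for $a/b\to\infty$.

For a set $S$ of $r\ge2$ groups, let $p_S$ be the density of the measure $P(Y\in dy,\ X\in g\text{ for all }g\in S)$. The target is
$$
\theta_S(\varphi)=\int_0^1\varphi\,p_S,\qquad |\varphi|\le1 .
$$
Taking $\varphi=1$ gives the probability of the intersection. When that probability is positive, ratios of such targets give its outcome mean and distribution function.

**Example 1 (One-way tables).** Let $X=(\epsilon_1,\dots,\epsilon_r)\in\{-1,1\}^r$. Tables are published for the $2r$ groups $\{\epsilon_g=1\}$ and $\{\epsilon_g=-1\}$. The set $S$ consists of the $r$ groups $\{\epsilon_g=1\}$.

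**Example 2 (Population non-identification).** In Example 1, let $Y$ be uniform and
$$
P(X=\epsilon\mid Y=y)=2^{-r}\{1+t(2y-1)\epsilon_1\cdots\epsilon_r\},\qquad |t|\le 1/2 .
$$
For every $t$, each cell has probability $2^{-r}$ and each published group has a uniform outcome. Yet the mean in the intersection is $1/2+t/6$.

The estimator has three parts.

*Interpolated counts.* Thin the grid by starting at zero and repeatedly retaining the first level at least $\Delta$ above the previous one. The retained gaps lie in $[\Delta,2\Delta]$, and the final gap to one is at most $2\Delta$. For group $g$, write $\kappa_k$ for the retained ranks and call the corresponding quantiles $x_k$ the *knots*. The count
$$
H_g(y)=\#\{i:X_i\in g,\ Y_i\le y\}
$$
is known at the knots, where $H_g(x_k)=\kappa_k$.

Suppose $x_k\le t<x_{k+1}$. Call $t$ *regular* if the knots $x_{k-s+1},\dots,x_{k+s}$ exist and their successive spacings lie in $[\Delta/(2M),3M\Delta]$. For regular $t$, define $\widetilde H_g(t)$ as follows.

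- If $\Delta\le N^{-1/2}$, put $\widetilde H_g(t)=\kappa_k+(\kappa_{k+1}-\kappa_k-1)(t-x_k)/(x_{k+1}-x_k)$.
- If $\Delta>N^{-1/2}$, evaluate at $t$ the polynomial of degree at most $2s-1$ that interpolates $H_g$ at these $2s$ knots.

If $t$ is not regular, let $\widetilde H_g(t)$ be the rank of the last knot not exceeding $t$, or zero if there is none.

*Contrasts.* Fix complex step functions $\psi_g$, $g\in S$, with compact support in $(0,1)$ and pairwise disjoint sets of jump points, such that
$$
\int x^l\psi_g=0\ \ (0\le l<s),\qquad
\int\prod_{g\in B}\psi_g=\mathbf 1\{B=S\}\ \ (\varnothing\ne B\subseteq S).
\tag{1}
$$
To construct them, take short nested intervals $W_g$ with distinct endpoints, and make $r$ disjoint translates of this configuration. Give $\psi_g$ the value $e^{2\pi\mathrm il/r}$ on the $l$th translate of $W_g$. The product over a nonempty $B$ then has zero integral exactly when $B\neq S$. Cancel the first $s$ moments of each $\psi_g$ by adding a step function on an interval of its own, and rescale one $\psi_g$.

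Divide $[0,1]$ into $\lfloor1/(A\Delta)\rfloor$ blocks $I_j$ of equal length $h$, and put $\psi_{gj}(y)=\psi_g(y/h-j+1)$. Around each jump point $t$ place the window
$$
V_t=(t-4Ms\Delta,\ t+4Ms\Delta].
$$
Choose the constant $A$ so large that these windows are disjoint and lie inside their blocks. Define
$$
Z_{gj}=-\sum_t\{\psi_{gj}(t+)-\psi_{gj}(t-)\}\,\widetilde H_g(t).
$$
With $H_g$ in place of $\widetilde H_g$, this would almost surely equal $Z^0_{gj}=\sum_i\psi_{gj}(Y_i)\mathbf 1\{X_i\in g\}$.

*Products.* Let $\varphi_j$ be the average of $\varphi$ over $I_j$. The estimator is
$$
\hat\theta_S(\varphi)=\frac1N\operatorname{Re}\sum_j\varphi_j\prod_{g\in S}Z_{gj},
\tag{2}
$$
clipped to $[-1,1]$. If $A\Delta>1$, set it to zero.

Condition (1) removes, to leading order, the contribution of every proper subset of $S$. Keeping the jump points apart makes the interpolation errors of different tables conditionally independent.

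## 3. Asymptotic Theory: Recovering Intersections

Constants $C$ and $c$ may depend on $G,s,M$ and on the order of a moment, and all bounds are for sufficiently large $N$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. Put $\mu=N\Delta$.

### 3.1 Interpolation Error and the Risk Bound

Measure roughness on block $j$ by
$$
\lambda_j=1+\Delta^{-1/2}\sum_\omega\bigl(\|f_\omega'\|_{L^2(I_j)}+\|f_\omega^{(s)}\|_{L^2(I_j)}\bigr).
$$
Assumption 2 bounds $\|f'_\omega\|_{L^2}$ by a constant. Hence
$$
\sum_j\lambda_j^2\le C/\Delta,\qquad \operatorname{osc}_{I_j}f_\omega\le C\lambda_j\Delta .
\tag{3}
$$

Let the $\sigma$-field $\mathcal C$ record the cell of every $X_i$, the window containing $Y_i$ if there is one, and the value of $Y_i$ otherwise.

**Lemma 1 (Interpolation error).** Under Assumptions 1 and 2, for each jump point $t$ of $\psi_{gj}$ there is a nonrandom $b$ with $|b|\le C\lambda_j\mu\Delta^s$ such that, for every fixed $p\ge2$,
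$$
\|\widetilde H_g(t)-H_g(t)-b\|_p\le C\sqrt\mu,\qquad
\bigl\|E[\widetilde H_g(t)-H_g(t)\mid\mathcal C]-b\bigr\|_p\le C\lambda_j\sqrt{\mu\Delta}.
$$

The interpolation error can be as large as the sampling fluctuation being measured. Its conditional mean is almost nonrandom, however, and this preserves the joint cumulants.

**Theorem 1 (Recovery).** Under Assumptions 1 and 2, uniformly over $\mathcal P_s(M)$ and measurable $|\varphi|\le1$,
$$
\|\hat\theta_S(\varphi)-\theta_S(\varphi)\|_2\le
\begin{cases}
C(\Delta^{1/2}+N\Delta^{2s+1}),& r=2,\\
C(N^{r-2}\Delta^{r-1})^{1/2},& r\ge3 .
\end{cases}
$$

For $r=2$, the second term arises because irregularities in the population densities can resemble sampling errors.

### 3.2 Clustered Disclosure

Separating these two kinds of irregularity calls for closely spaced levels, but only on a sample of the blocks. Let $S=\{1,2\}$, put $d=\lceil(NK)^{2/(4s+3)}\rceil$, and form the blocks and contrasts for the fine grid with spacing $1/d$.

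Let $L=\lceil4AM\rceil+2$. For $0\le k<d$, *cluster $k$* consists of those levels among $k/d,\dots,(k+L)/d$ that lie in $(0,1)$. Independently for each group and cluster, disclose the cluster with probability
$$
\pi_0=\frac{K}{2(L+1)d}.
$$
If a group would receive more than $K$ levels, disclose no quantiles and report zero.

Let $k_{gj}$ index the last fine-grid knot of group $g$ at or before the left endpoint of $I_j$, with $x_0=0$. Let $D_{gj}$ indicate that cluster $k_{gj}$ was selected. Define
$$
\check\theta_S(\varphi)=\frac1{N\pi_0^2}\operatorname{Re}\sum_j\varphi_jD_{1j}D_{2j}Z_{1j}Z_{2j},
$$
clipped to $[-1,1]$. Report zero if a required term cannot be computed from the disclosed clusters.

**Theorem 2 (Clustered design).** Suppose Assumptions 1 and 2 hold with this randomized design, and $N^{1/(4s+2)}\le K\le N^{2/(4s+1)}$. Uniformly over $\mathcal P_s(M)$ and $|\varphi|\le1$,
$$
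E|\check\theta_S(\varphi)-\theta_S(\varphi)|\le C\,(N/K^{4s+2})^{1/(4s+3)} .
$$

### 3.3 Regression Inference with Overlapping Groups

Suppose the group means satisfy $m_g=\mathbf x_g'\beta_0$ for known vectors $\mathbf x_g$, and that $\Sigma_X=\sum_gP(X\in g)\mathbf x_g\mathbf x_g'$ is positive definite. Following Iwasawa and Nakanishi (2026), let $\widetilde Q_g$ interpolate the quantiles on the even grid linearly, with constant tails. Put $\hat m_g=\int_0^1\widetilde Q_g$ and
$$
\hat\beta=\Bigl(\sum_gn_g\mathbf x_g\mathbf x_g'\Bigr)^{-1}\sum_gn_g\mathbf x_g\hat m_g .
$$
Its variance involves
$$
\Omega_{gg'}=E\bigl[(Y-m_g)(Y-m_{g'})\mathbf 1\{X\in g,\ X\in g'\}\bigr].
$$

**Corollary 1 (Feasible inference).** Fix a law in $\mathcal P_s(M)$ satisfying this model. Under Assumption 1 with an even grid and $K\gg N^{1/4}$,
$$
\sqrt N(\hat\beta-\beta_0)\xrightarrow{d}\mathcal N(0,V),\qquad
V=\Sigma_X^{-1}\Bigl(\sum_{g,g'}\Omega_{gg'}\mathbf x_g\mathbf x_{g'}'\Bigr)\Sigma_X^{-1}.
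$$
The release yields a consistent estimator of $V$ if either

(a) $K\gg N^{1/(2s+1)}$, or

(b) it also contains a clustered design with budget $K'$, where $N^{1/(4s+2)}\ll K'\le N^{2/(4s+1)}$.

Since $N^{1/(4s+2)}\le N^{1/6}$, one can always take $K'=o(K)$. Overlap then adds only a vanishing fraction to the disclosure that suffices for a partition.

## 4. Limits of Disclosure: Minimax Rates and Optimal Design

Consider Example 1, and fix a nonconstant polynomial $\varphi$ with $|\varphi|\le1$ on $[0,1]$. Let
$$
R^{\rm even}=\inf_{\tilde\theta}\sup_{\mathcal P_s(M)}E|\tilde\theta-\theta_S(\varphi)|,
$$
where the infimum covers all estimators based on the even grid. Let $R^{\rm opt}$ take the infimum over all randomized designs as well.

**Theorem 3 (Minimax rates).** For large $N$, uniformly in $1\le K\le N/\log^2N$ and with constants depending only on $r,s,M,\varphi$, the following hold.

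(i) If $r=2$, then
$$
R^{\rm even}\asymp\min\bigl\{1,\ K^{-1/2}+NK^{-(2s+1)}\bigr\},
$$
$$
R^{\rm opt}\asymp\min\bigl\{1,\ K^{-1/2}+(N/K^{4s+2})^{1/(4s+3)}\bigr\}.
$$

(ii) If $r\ge3$, then
$$
R^{\rm even}\asymp R^{\rm opt}\asymp\min\bigl\{1,\ (N^{r-2}/K^{r-1})^{1/2}\bigr\}.
$$

These rates are unchanged if the user also receives all $2^r$ cross-classified counts and the list of all $N$ outcomes without attributes.

The thresholds in the introduction follow at once. The proof also shows that condition (a) of Corollary 1 is the exact requirement for estimating cross-group covariances from an even grid.

**Corollary 2.** In Example 1 with $r=2$ and the even grid, suppose $K\to\infty$ and $K=O(N^{1/(2s+1)})$. For the two groups in $S$, no estimator of $\Omega_{gg'}$ is consistent uniformly over $\mathcal P_s(M)$.

## 5. Conclusion

When the number of disclosed quantiles grows, the population counterpart of a release understates what the release reveals. Under Assumptions 1 and 2, one-way tables determine intersections of every order once the corresponding threshold is passed. For users, this permits the estimation of interactions and cross-group covariances. For providers, it means that withholding a cross-tabulation need not conceal its outcome distribution.

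The results do not cover rounded quantiles, survey weights, or unbounded outcomes. Our constants are not optimized for practical use. For $r=2$, we have not determined the best rate among nonrandomized designs.

## References

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probability Theory and Related Fields* 131, 528–552.

Cocci, M. and Plagborg-Møller, M. (2021). Standard errors for calibrated parameters. arXiv:2109.08109.

Cross, P. and Manski, C. (2002). Regressions, short and long. *Econometrica* 70, 357–368.

DeGroot, M. and Goel, P. (1980). Estimation of the correlation coefficient from a broken random sample. *Annals of Statistics* 8, 264–278.

Good, I. J. (1975). A new formula for cumulants. *Mathematical Proceedings of the Cambridge Philosophical Society* 78, 333–337.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. *Proceedings of STOC 2019*.

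Hayashi, T. and Yoshida, N. (2005). On covariance estimation of non-synchronously observed diffusion processes. *Bernoulli* 11, 359–379.

Iwasawa, M. and Nakanishi, H. (2026). Quantile-only regression: Inference and partial identification under quantile disclosure. arXiv:2610.27224.

King, G. (1997). *A Solution to the Ecological Inference Problem*. Princeton University Press.

Moon, S. (2024). Partial identification of individual-level parameters using aggregate data in a nonparametric model. arXiv:2403.07236.

Plackett, R. L. (1977). The marginal totals of a 2×2 table. *Biometrika* 64, 37–42.

Price, R. (1958). A useful theorem for nonlinear devices having Gaussian inputs. *IRE Transactions on Information Theory* 4, 69–72.

van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wakefield, J. (2004). Ecological inference for 2×2 tables. *Journal of the Royal Statistical Society A* 167, 385–445.

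Wang, L., Brown, L., Cai, T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics* 36, 646–664.

## Supplemental Material A: Proofs

An event is *negligible* if its probability is $O(N^{-a})$ for every $a$, uniformly over the laws considered. We discard such events only in moments of variables bounded by a power of $N$. DKW denotes the Dvoretzky–Kiefer–Wolfowitz inequality.

### A-1. Proof of Lemma 1

Drop the index $g$. Let $\mathcal X$ be the convex set of knot vectors whose successive spacings lie in $[\Delta/(2M),3M\Delta]$ and whose extreme knots are within $3M\Delta$ of zero and one. The vector $x^0$ of population quantiles belongs to $\mathcal X$.

We have $n_g\ge N/(2M)$ off a negligible event, and $\mu\ge\frac12\log^2N$. Chernoff bounds for spacings of uniform order statistics therefore show that $\{x\notin\mathcal X\}$ is negligible. On $\mathcal X$, every jump point is regular.

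**Case 1: $\mu\Delta\le1$.** Take $b=0$. Condition on $\mathcal C$, on the knots and the individuals attaining them, and on the gap containing each other member of the group.

The $\kappa_{k+1}-\kappa_k-1\le C\mu$ members in $(x_k,x_{k+1})\subset V_t$ are then independent, each with its cell density restricted to that interval. By (3), each falls below $t$ with probability
$$
\frac{t-x_k}{x_{k+1}-x_k}+O(\lambda_j\Delta).
$$
The conditional mean of $\widetilde H(t)-H(t)$ is thus $O(\lambda_j\mu\Delta)=O(\lambda_j\sqrt{\mu\Delta})$. This gives the second bound. Hoeffding's inequality and $\lambda_j\le C\Delta^{-1/2}$ give the first.

**Case 2: $\mu\Delta>1$.** For $x\in\mathcal X$, let $L_k(x)$ be the Lagrange weight of knot $k$ at $t$, with zero weight for unused knots. Set all weights to zero off $\mathcal X$.

The set of knots in use changes only when one of them equals $t$. Both adjacent rules then put all weight on that knot. The weights are consequently continuous and piecewise smooth on $\mathcal X$, where
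$$
\sum_k|L_k(x)|\le C,\qquad
\sum_k|L_k(x)-L_k(x')|\le C\|x-x'\|_\infty/\Delta .
\tag{A.1}
$$
Write $\mathcal I(u,x)=\sum_kL_k(x)u(x_k)-u(t)$, so that $\widetilde H(t)-H(t)=\mathcal I(H,x)$ on $\mathcal X$.

Enlarge $\mathcal C$ to $\mathcal C_t$ by revealing every outcome outside $V_t$. It suffices to prove the conditional bound for $\mathcal C_t$. Put $\bar H=E[H\mid\mathcal C_t]$ and decompose
$$
H=EH+(\bar H-EH)+B,\qquad B=H-\bar H .
$$

*The term $EH$.* Subtract its Taylor polynomial of degree $s$ at $t$, which interpolation reproduces. On $V_t$ the remainder $R$ satisfies $|R|\le CN\lambda_j\Delta^{s+1}$ and $|R'|\le CN\lambda_j\Delta^s$. Thus $b=\mathcal I(R,x^0)$ has the stated size.

By (A.1), $\mathcal I(R,\cdot)$ has Lipschitz constant $CN\lambda_j\Delta^s$ on $\mathcal X$. DKW bounds the $L^p$ norm of $\|x-x^0\|_\infty$ by $CN^{-1/2}$. Hence
$$
\|\mathcal I(EH,x)-b\|_p\le C\lambda_j\sqrt N\Delta^s\le C\lambda_j\sqrt{\mu\Delta}.
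$$

*The term $\bar H-EH$.* On $V_t$ this is a constant plus $\sum_\omega(v_\omega-Ev_\omega)F_{\omega,t}$. Here $v_\omega$ counts the members of the group in cell $\omega$ and window $V_t$, and $F_{\omega,t}$ is their conditional distribution function. Each $F_{\omega,t}$ is within $C\lambda_j\Delta$ of a linear function. This term therefore contributes at most $C\lambda_j\Delta\sqrt\mu$ in $L^p$.

*The term $B$.* Applying DKW within cells bounds the $L^p$ norm of $\|B\|_\infty$ by $C\sqrt\mu$. This completes the first assertion. Since $E[B(t)\mid\mathcal C_t]=0$, it remains to bound the conditional mean of $\sum_kL_k(x)B(x_k)$.

We first claim that
$$
0\le E[B(x_k)\mid\mathcal C_t]\le1 .
\tag{A.2}
$$
For knots outside $V_t$, $B(x_k)=0$. Otherwise $x_k$ is an order statistic $Y_{(a)}$ of conditionally independent variables with continuous distribution functions $F_i$, and $a$ is $\mathcal C_t$-measurable. Let a superscript $-i$ denote deletion of $Y_i$, with out-of-range order statistics equal to $\pm\infty$. Then
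$$
\sum_iEF_i(Y_{(a)}^{-i})=\sum_iP(Y_i\le Y_{(a)})=a,\qquad
Y^{-i}_{(a-1)}\le Y_{(a)}\le Y^{-i}_{(a)} .
$$
Thus $E\sum_iF_i(Y_{(a)})\in[a-1,a]$, which is (A.2).

Now let $(x',B^*)$ be a conditionally independent copy of $(x,B)$. The two knot vectors agree outside $V_t$. Off a negligible event, $\bar H$ has slope at least $cN$ inside $V_t$. Since $\bar H(x_k)+B(x_k)=\kappa_k$,
$$
\|x-x'\|_\infty\le C(\|B\|_\infty+\|B^*\|_\infty)/N .
$$
By (A.1), replacing $L_k(x)$ with $L_k(x')$ changes the sum by $O(1)$ in $L^p$. After this replacement, independence and (A.2) bound its conditional mean by $C$. As $1<\sqrt{\mu\Delta}$, the second assertion follows. ∎

### A-2. Proof of Theorem 1

Because of clipping, we may assume that $A\Delta\le1$ and that the stated rate is at most one. We work with the unclipped sum.

Combine the constants from Lemma 1, using the coefficients that define $Z_{gj}$, into a constant $b_{gj}$. Put
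$$
z_{gj}=EZ^0_{gj}+b_{gj},\qquad \bar Z_{gj}=E[Z^0_{gj}\mid\mathcal C]+b_{gj}.
$$
The vanishing moments in (1), Rosenthal's inequality, and Lemma 1 give
$$
|z_{gj}|\le C\lambda_j\mu\Delta^s,\qquad
\|Z_{gj}-z_{gj}\|_p+\|\bar Z_{gj}-z_{gj}\|_p\le C\sqrt\mu,
$$
$$
\|E[Z_{gj}\mid\mathcal C]-\bar Z_{gj}\|_p\le C\lambda_j\sqrt{\mu\Delta}.
$$
With $a_j=\sqrt\mu+\lambda_j\mu\Delta^s$, we have
$$
\sum_ja_j^{2r-2}\le C\mu^{r-1}/\Delta .
\tag{A.3}
$$
For $r=2$, this follows from (3) and $\mu\Delta^{2s}\le1$. For $r\ge3$, the assumed bound on the rate gives $\mu\Delta\le1$, and hence $a_j\le C\sqrt\mu$.

**Step 1: conditional variance.** Both $H_g(t)$ and $\widetilde H_g(t)$ are determined by $\mathcal C$ and the outcomes in $V_t$. This includes the decision whether $t$ is regular. The windows are disjoint, so the $Z_{gj}$ are independent given $\mathcal C$. The same is true of the $Z^0_{gj}$.

By Hölder's inequality and (A.3),
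$$
\sum_j\Bigl\|\prod_gZ_{gj}-\prod_gz_{gj}\Bigr\|_2^2
\le C\mu\sum_ja_j^{2r-2}\le C\mu^r/\Delta .
\tag{A.4}
$$
This bounds the expected conditional variance of $\sum_j\varphi_j\prod_gZ_{gj}$.

**Step 2: conditional mean.** The conditional mean of that sum differs from $U=\sum_j\varphi_j\prod_g\bar Z_{gj}$, in $L^2$, by at most
$$
C\sqrt{\mu\Delta}\sum_j\lambda_ja_j^{r-1}\le C(\mu^r/\Delta)^{1/2}.
$$

Each $\bar Z_{gj}-b_{gj}$ is a sum of bounded i.i.d. terms, the $i$th of which vanishes unless $Y_i\in I_j$. Deleting individual $i$ changes $U$ by at most
$$
C\sum_j\mathbf 1\{Y_i\in I_j\}\bigl(1+\max_g|\bar Z_{gj}^{-i}|\bigr)^{r-1}.
$$
The Efron–Stein inequality gives $E|U-EU|^2\le CNh\sum_ja_j^{2r-2}\le C\mu^r/\Delta$.

**Step 3: expectation.** By conditional independence and the moment–cumulant formula,
$$
E\prod_g\bar Z_{gj}=E\prod_g(Z_{gj}^0+b_{gj})=\sum_{\Pi}\prod_{B\in\Pi}\mathrm{cum}_{B,j},
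$$
where $\Pi$ ranges over partitions of $S$. The singleton cumulants are the $z_{gj}$.

For $|B|\ge2$, the cumulant is $N$ times that of a single observation, all of whose mixed moments are $O(\Delta)$. Thus (1) and (3) give
$$
\mathrm{cum}_{B,j}=N\int p_B\prod_{g\in B}\psi_{gj}+O(N\Delta^2)
=\mathbf 1\{B=S\}\,N\int_{I_j}p_S+O(\lambda_j\mu\Delta).
$$
The one-block partition therefore contributes $N\theta_S(\varphi)+O(\mu)$ to $EU$.

If $r=2$, the other partition contributes at most
$$
\sum_j|z_{1j}z_{2j}|\le CN\mu\Delta^{2s}.
\tag{A.5}
$$
If $r\ge3$, each cumulant with $B\ne S$ is $O(\lambda_j\mu\Delta)$. This is both $O(\lambda_j\sqrt{\mu\Delta})$ and $O(\sqrt\mu)$. The other partitions then contribute at most $C\mu^{r/2}\Delta^{1/2}\sum_j\lambda_j\le C(\mu^r/\Delta)^{1/2}$.

Add these bounds and divide by $N=\mu/\Delta$. ∎

### A-3. Proof of Theorem 2

Here $\Delta=1/d$. The range of $K$ ensures $K\le d\le CN^{2/5}$ and $N\Delta^{2s+1}\le1$. By Chebyshev's inequality, the budget is exceeded with probability $O(1/K)$. This is smaller than the claimed rate, so we may ignore the budget restriction.

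Off a negligible event, both fine-grid knot vectors belong to $\mathcal X$. Each block then contains at least one knot and at most $4AM+1$. The indices $k_{gj}$ are distinct for different $j$, and cluster $k_{gj}$ contains every knot needed for $Z_{gj}$. The user recognizes this cluster, when selected, because its first two knots enclose the left endpoint of the block.

Given such data, the variables $D_{1j}D_{2j}/\pi_0^2-1$ are independent and centered. They have absolute mean at most $2$ and variance at most $\pi_0^{-2}$. Split $Z_{1j}Z_{2j}$ into $z_{1j}z_{2j}$ and a remainder. By (A.4) and (A.5), the unclipped estimators satisfy
$$
E|\check\theta-\hat\theta|\le CN\Delta^{2s+1}+\frac{C\Delta^{1/2}}{\pi_0}
\le C\Bigl(\frac N{d^{2s+1}}+\frac{\sqrt d}K\Bigr).
$$
The proof of Theorem 1 bounds $E|\hat\theta-\theta|$ by the same expression. Substitute the value of $d$. ∎

### A-4. Proof of Corollary 1

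The group sample mean is $\int_0^1\widehat Q_g$. Interpolating the population quantile function $Q_g$ changes its integral by $O(K^{-2})$, since $Q_g'$ is bounded and $Q_g''$ is integrable.

For a continuous positive density on a compact interval, the quantile process converges weakly in $\ell^\infty(0,1)$ to a uniformly continuous limit (van der Vaart, 1998, Corollary 21.5). Interpolating $\widehat Q_g-Q_g$ therefore changes its integral by $o_p(N^{-1/2})$. Consequently,
$$
\sqrt N(\hat\beta-\beta_0)=\Sigma_X^{-1}N^{-1/2}\sum_i\sum_g\mathbf x_g(Y_i-m_g)\mathbf 1\{X_i\in g\}+o_p(1),
$$
and the central limit theorem applies.

The statistic $(n_g/N)\int(\widetilde Q_g-\hat m_g)^2$ is consistent for $\Omega_{gg}$. For $S=\{g,g'\}$,
$$
\Omega_{gg'}=\theta_S(y^2)-(m_g+m_{g'})\theta_S(y)+m_gm_{g'}\theta_S(1).
$$
Estimate this using Theorem 1 in case (a) and Theorem 2 in case (b). ∎

### A-5. Proof of Theorem 3

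When $K\ge N^{2/(4s+1)}$, the term $K^{-1/2}$ dominates both rates in (i). The upper bounds therefore follow from Theorems 1 and 2 and the zero estimator. We prove the lower bounds, allowing constants to depend also on $\varphi$.

**Step 1: submodels.** Fix $\delta\in(0,1/5)$, depending only on $r$, so small that the error in Lemma B.2 is eventually below $0.1$. Let $\mathcal A=[1/2,1/2+\delta]$. Choose a smooth $\gamma_0$, supported in the interior of the middle third of $\mathcal A$, with
$$
|\gamma_0|\le1,\qquad\int\gamma_0=0,\qquad\int\varphi\gamma_0\ne0 .
$$
Let $b_L,b_R$ be smooth probability densities supported in the *end zones* $(0,1/5)$ and $(4/5,1)$. For a small constant $c_1$, put
$$
v_g=\alpha_gb_L+\alpha_g'b_R,\qquad |\alpha_g|,|\alpha'_g|\le c_1 .
$$
Take $Y$ uniform and $P(X=\epsilon\mid Y=y)=2^{-r}\{1+q(y,\epsilon)\}$, where
$$
1+q=\prod_g(1+v_g\epsilon_g)+\sum_gu_g\epsilon_g+t\gamma\prod_g\epsilon_g .
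\tag{A.6}
$$
The functions $u_g$ and $\gamma$, specified below, are supported in the middle third of $\mathcal A$. We compare $t=0$ with a small value $t=\rho$.

We shall always have $|q|\le1/2$. If also $\|q^{(s)}(\cdot,\epsilon)\|_{L^2}\le1$ for all $\epsilon$, the law belongs to $\mathcal P_s(M)$.

**Step 2: free signs.** Condition on the design. Number individuals by increasing outcome, and write $\mathbf Y$ for the list of outcomes. Let $T_g$ consist of the two tables for attribute $g$, including their sizes. Let $\mathcal O$ consist of $\mathbf Y$, all $T_g$, and all signs of individuals outside $\mathcal A$.

Generate the signs in $\mathcal A$ as follows. Independently declare each position *free* with probability $1/2$. Free positions receive independent fair signs, and the others receive signs with law $2^{-r}(1+2q)$. Let $F$ be the set of free positions. Let $\mathcal R$ record $\mathbf Y$, $F$, all other signs, and any random parameters. Define
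$$
\hat\epsilon_{gi}=E[\epsilon_{gi}\mid\mathcal R,T_g],\qquad i\in F.
$$
Given $\mathcal R$, the attributes are independent. For every $\mathcal R$-measurable vector $w$, Jensen's inequality gives
$$
E[(w'\hat\epsilon_g)^2\mid\mathcal R]\le|w|^2 .
\tag{A.7}
$$

Call $i$ a *$g$-knot* if $Y_i$ appears in $T_g$. A *run* is a maximal interval of positions containing no $g$-knot. Given $\mathbf Y$, the tables $T_g$ specify exactly the sign at each $g$-knot and the number of plus signs in each run. Thus $\hat\epsilon_{gi}=\epsilon_{gi}$ at a knot. Elsewhere, $\hat\epsilon_{gi}$ is the average of the free $g$-signs in its run.

Given $\mathbf Y$, the law of the signs is affine in each individual's probabilities. For any test $\Lambda=\Lambda(\mathcal O)\in[0,1]$, it follows that
$$
\partial_tE\Lambda=2E\Bigl[\Lambda\sum_{i\in F}\gamma(Y_i)\prod_g\epsilon_{gi}\Bigr]=E[\Lambda\,\Xi],\qquad
\Xi=2\sum_{i\in F}\gamma(Y_i)\prod_g\hat\epsilon_{gi}.
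\tag{A.8}
$$

**Step 3: the sampling bound, for every $r$ and every design.** Set $u_g=0$ and $\gamma=\gamma_0$. Draw all $\alpha_g,\alpha_g'$ independently and uniformly from $[-c_1,c_1]$.

Let $F^\circ$ contain the free positions in the middle third of $\mathcal A$. On this set define
$$
c_g(i,j)=E[\hat\epsilon_{gi}\hat\epsilon_{gj}\mid\mathcal R],\qquad d_g(i)=c_g(i,i).
$$
By (A.7), $0\preceq c_g\preceq I$, so $\sum_jc_g(i,j)^2\le d_g(i)$. With $W_i=\prod_{g\ge3}d_g(i)$, Cauchy–Schwarz gives $\prod_{g\ge3}|c_g(i,j)|\le(W_i+W_j)/2$. Therefore
$$
E[\Xi^2\mid\mathcal R]\le4\sum_{i,j}\prod_g|c_g(i,j)|
\le2\sum_iW_i\{d_1(i)+d_2(i)\}.
$$

Each product on the right involves only $r-1$ attributes. Given $(\mathbf Y,F)$, any $r-1$ sign sequences are independent under (A.6), and $d_g(i)$ depends only on the $g$th sequence. The arithmetic–geometric mean inequality and Lemma B.1 yield
$$
E\Xi^2\le C\sum_gE\sum_{i\in F^\circ}E[\hat\epsilon_{gi}^2\mid\mathbf Y,F]^{r-1}
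\le CK^{r-1}/N^{r-2}.
$$
Integrate (A.8) over $t$. Averaged over $\alpha$, the total variation distance between the two laws of $\mathcal O$ is at most $0.1$ for
$$
\rho=c\min\{1,(N^{r-2}/K^{r-1})^{1/2}\}.
\tag{A.9}
$$

**Step 4: masking an interaction when $r=2$.** We may now assume $K\le N^{2/(4s+1)}$. Choose $d$ with
$$
N^{1/(2s+1)}\le d\le CN^{2/(4s+1)},
$$
and put $\rho=c_2N/d^{2s+1}$ for a small $c_2$. In particular, $K,d\le CN^{2/5}$.

Let $b_l(y)=b(dy-l)$, where $b$ is the cardinal B-spline of degree $s$ on $[0,s+1]$. These functions are nonnegative, sum to one, have integral $1/d$, and have bounded overlap. Put
$$
\gamma_l=d\int_{l/d}^{(l+1)/d}\gamma_0,\qquad\gamma=\sum_l\gamma_lb_l .
$$
Then $\int\gamma=0$ and $\gamma\to\gamma_0$ uniformly. Also $\|\gamma^{(s)}\|_\infty\le C$, because the $s$th differences of $\gamma_l$ are $O(d^{-s})$. From now on, keep only indices with $\gamma_l\ne0$.

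Draw independent centered normal pairs $(\xi_{1l},\xi_{2l})$ with common variance $\sigma^2=2\rho d/N$ and covariance $-t\gamma_ld/N$. Let $\chi$ be a smooth odd function with bounded derivatives, equal to the identity near zero, with $|\chi(x)|\le\min(|x|,1/8)$. Set
$$
u_g=\sum_l\chi(\xi_{gl})b_l .
$$
The event that $\chi$ alters any coefficient is negligible. Moreover,
$$
E\|u_g^{(s)}\|_{L^2}^2\le C\sigma^2d^{2s}\le Cc_2,\qquad
E\Bigl(\int\varphi u_g\Bigr)^2\le C/N .
\tag{A.10}
$$

Differentiating a Gaussian expectation in an off-diagonal covariance gives the expected mixed derivative (Price, 1958). The derivative of the mixture expectation of $\Lambda$ is therefore obtained by applying
$$
\partial_t-\frac dN\sum_l\gamma_l\,\partial_{\xi_{1l}}\partial_{\xi_{2l}}
$$
under the prior. Use the free-sign representation, as in (A.8). Each of the two $\xi$-derivatives contributes a factor $2$, and they must act on distinct individuals. The derivative of the mixture expectation equals $E[\Lambda\,\hat\epsilon_1'\mathbf A\hat\epsilon_2]+o(1)$, where $\mathbf b_l=(b_l(Y_i))_{i\in F}$ and
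$$
\mathbf A=\sum_l\gamma_l\Bigl[2\operatorname{diag}(\mathbf b_l)-\frac{4d}N\bigl\{\mathbf b_l\mathbf b_l'-\operatorname{diag}(\mathbf b_l)^2\bigr\}\Bigr].
$$

Let $B_l=\sum_{i\in F}b_l(Y_i)$ and
$$
\mathbf A_l=2\{\operatorname{diag}(\mathbf b_l)-\mathbf b_l\mathbf b_l'/B_l\},
$$
with $\mathbf A_l=0$ if $B_l=0$. Each $\mathbf A_l$ is symmetric, has operator norm at most $2$, and annihilates vectors that are constant on the support of $b_l$.

Bernstein's inequality gives $|B_l-N/(2d)|\le\sqrt{N/d}\log N$ for all $l$, off a negligible event. Since $|\mathbf b_l|^2\le B_l$, bounded overlap then gives
$$
\Bigl\|\mathbf A-\sum_l\gamma_l\mathbf A_l\Bigr\|_{\rm op}\le C\sqrt{d/N}\log N .
$$
There are at most $2K$ knots and $2K+1$ runs. Hoeffding's inequality, applied to all intervals of positions, gives $E|\hat\epsilon_1|^2\le CK\log^2N$. By (A.7) and conditional independence, replacing $\mathbf A$ with $\sum_l\gamma_l\mathbf A_l$ costs at most $C\sqrt{Kd/N}\log^2N=o(1)$. Thus
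$$
\Bigl|\frac{\mathrm d}{\mathrm dt}E\Lambda\Bigr|
\le E\Bigl|\sum_l\gamma_l\hat\epsilon_1'\mathbf A_l\hat\epsilon_2\Bigr|+o(1).
\tag{A.11}
$$
The $l$th term vanishes unless the support of $b_l$ contains both a $1$-knot and a $2$-knot.

Call the population quantiles at $u_1=u_2=0$ the *nominal knots*. Each partial integral of $u_g$ is sub-Gaussian with scale $CN^{-1/2}$. A union bound over a grid of mesh $1/N$, together with DKW and $d\le CN^{2/5}$, shows that every knot is within $1/d$ of its nominal value off a negligible event.

**Step 5: the even grid.** Take $\alpha_1=\alpha_1'=0$ and $\alpha_2=-\alpha_2'=c_1\Delta$. Between the end zones, the nominal $1$-knots are $k\Delta$ and the nominal $2$-knots are $k\Delta\pm c_1\Delta$. Choose
$$
d=\max\{(s+4)/(c_1\Delta),\ N^{1/(2s+1)}\}.
$$
Off a negligible event, no spline support contains knots of both attributes. Hence (A.11) is $o(1)$. The two mixtures have vanishing total variation distance, with
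$$
\rho\asymp\min\{1,NK^{-(2s+1)}\}.
\tag{A.12}
$$

**Step 6: arbitrary designs.** Draw the $\alpha$'s as in Step 3. Let $\mathcal K$ be the union of the spline supports lying within $1/d$ of a nominal $2$-knot. Only these supports contribute to (A.11), off a negligible event.

Near $\mathcal A$, the nominal distribution functions of the two groups for attribute 2 are
$$
\frac{y\pm\alpha_2}{1\pm(\alpha_2+\alpha'_2)} .
$$
Their derivatives in $\alpha_2$ are bounded away from zero. Therefore $P(y\in\mathcal K)\le CK/d$ for $y\in\mathcal A$.

The set $\mathcal K$ is $\mathcal R$-measurable and independent of $(\mathbf Y,F,\epsilon_1)$. By (A.7) and Lemma B.1, the second moment of the contributing sum in (A.11) is at most
$$
C\,E\sum_{i\in F^\circ}\mathbf 1\{Y_i\in\mathcal K\}\hat\epsilon_{1i}^2\le CK^2/d .
$$
Choose $d=\max\{(NK)^{2/(4s+3)},N^{1/(2s+1)}\}$, so that $\rho K/\sqrt d\le c_2$. For small $c_2$, the total variation distance averaged over $\alpha$ is at most $0.1$, and
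$$
\rho=c_2\min\{1,(N/K^{4s+2})^{1/(4s+3)}\}.
\tag{A.13}
$$

**Step 7: from testing to estimation.** The bounds in Steps 3 and 6 hold for every realization of a randomized design. Average over the design and then fix a value of $\alpha$ for which the distance is at most $0.1$.

In each of the three comparisons, Lemma B.2 now bounds by $0.3$ the distance between the laws of the design, tables, outcome list, and cross-classified counts.

The targets are centered at two values differing by $2^{-r}\rho\,|\int\varphi\gamma|\ge4c\rho$. In Step 3 they equal these values. In Steps 5 and 6 we have $\rho\gg N^{-1/2}$. For small $c_2$, (A.10) therefore shows that each prior gives probability at least $0.95$ to laws in $\mathcal P_s(M)$ with target within $c\rho$ of its center.

Given any estimator, consider the test that selects the nearer center. Its two error probabilities sum to at least $0.7$. Under some law in $\mathcal P_s(M)$, the estimator must therefore err by at least $c\rho$ with probability at least $0.3$. Equations (A.9), (A.12), and (A.13) give all the lower bounds. ∎

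### A-6. Proof of Corollary 2

Use Steps 5 and 7 above with $\varphi(y)=(y-1/2)^2$. The separation $\rho$ stays bounded away from zero. Since $\Delta\to0$, all group means converge to $1/2$ in probability under both priors. Hence $\Omega_{gg'}=\theta_S(\varphi)+o_p(1)$, and the same testing argument applies. ∎

## Supplemental Material B: Technical Lemmas

We use the notation of Section A-5.

**Lemma B.1 (Information about individual signs).** Fix any design with at most $K$ levels per group. Let the $\alpha$'s be independent and uniform on $[-c_1,c_1]$, and put $p=r-1$. In Steps 3 and 6,
$$
E\sum_{i\in F^\circ}E[\hat\epsilon_{gi}^2\mid\mathbf Y,F]^p\le CN(K/N)^p .
$$

*Proof.* Fix $g$. Off a negligible event, each third of $\mathcal A$ contains at least $\delta N/4$ outcomes, and both $\sum_ib_L(Y_i)$ and $\sum_ib_R(Y_i)$ exceed $N/2$. Condition on such a list $\mathbf Y$.

**Step 1: ranks are spread out.** Let $P_L$ count the plus signs in the left end zone. Then
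$$
\partial_{\alpha_g}P(P_L\ge k)=\tfrac12\sum_ib_L(Y_i)\,P(P_L^{-i}=k-1),
$$
and $P(P_L=k)\le P(P_L^{-i}=k-1)+P(P_L^{-i}=k)$. Integrating over $\alpha_g$ shows that each value of $P_L$ has probability at most $C/N$. The same holds, independently, in the right end zone.

Fix $i\in F^\circ$. Let $x$ count the plus signs before position $i$, and let $z$ count all plus signs. Given $F$ and all $g$-signs outside the end zones, every value of $(x,z)$ has probability at most $C/N^2$.

**Step 2: run lengths.** Given $z$, add $0$ and $z+1$ to the disclosed ranks of the plus group. If $\kappa\le x<\kappa'$ are consecutive elements of this set, put
$$
a^-(x)=x+1-\kappa,\qquad a^+(x)=\kappa'-x .
$$
Define $e^\pm(i-1-x)$ in the same way for the minus group.

Position $i$ can be a knot only if $a^+=1$ or $e^+=1$. By Step 1, this has probability at most $CK/N$. Otherwise, since each position advances either rank by at most one, the run containing $i$ has length at least $\max(1,\ell-2)\ge\ell/3$, where
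$$
\ell=\min(a^-,e^-)+\min(a^+,e^+).
$$

**Step 3: averages over runs.** Let $\Gamma_i=\sup_{J\ni i}|J|/|J\cap F|$, with the supremum over intervals of positions. At least a fraction $\delta/4$ of each such interval lies in $\mathcal A$. A Chernoff bound, summed over intervals in $\mathcal A$ containing $i$, gives $E[\Gamma_i^p\mid\mathbf Y,\ i\in F^\circ]\le C$.

An interval $J\ni i$ of length at least $\ell/3$ contains at least $\ell/(3\Gamma_i)$ free positions. Apply Doob's inequality on either side of $i$, for each dyadic range of this number. For fixed $\ell$, this gives
$$
E\Bigl[\sup_{J\ni i,\ |J|\ge\ell/3}\Bigl(\frac1{|J\cap F|}\sum_{j\in J\cap F}\epsilon_{gj}\Bigr)^2\Bigm|\mathbf Y,F\Bigr]\le\frac{C\Gamma_i}{\ell}.
$$
The supremum involves no end-zone signs. Step 1 therefore yields
$$
E[\hat\epsilon_{gi}^2\mid\mathbf Y,F]\le\frac{CK}N+\frac{C\Gamma_i}{N^2}\sum_z\sum_x\frac1{\ell(x,z,i)},
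\tag{B.1}
$$
where the sum covers feasible pairs $(x,z)$.

**Step 4: summing over positions.** Fix $z$. We have
$$
\frac1\ell\le\frac1{a^-+a^+}+\frac1{e^-+e^+}+\frac1{a^-+e^+}+\frac1{a^++e^-}.
$$
Each of the first two terms sums over $x$ to at most $K+1$.

Each of the functions $a^\pm,e^\pm$ takes any given value at most $K+1$ times. Writing $a$ for any of them, we obtain
$$
\sum_xa(x)^{-\eta}\le C_\eta N(K/N)^\eta,\qquad0<\eta<1.
$$
For the last two terms, use $(a+e)^{-1}\le a^{-(1-1/r)}e^{-1/r}$. The sum over $x$ is then a convolution evaluated at $i-1$. Since $p/r<1$, Young's inequality bounds its $\ell^p$ norm in $i$ by
$$
\|a^{-(1-1/r)}\|_{\ell^1}\,\|e^{-1/r}\|_{\ell^p}\le CKN^{1/p}.
$$
Minkowski's inequality over $z$, the moment bound for $\Gamma_i$, and (B.1) complete the proof. ∎

**Lemma B.2 (Cross-classified counts).** Let $\mathbf n$ be the table of $2^r$ cell counts, and let $T=(T_1,\dots,T_r)$. There is a function $\mathbf n^*$ of $\mathcal O$ with the following property. Under every law or mixture used in Section A-5, the laws of $(\mathbf Y,T,\mathbf n)$ and $(\mathbf Y,T,\mathbf n^*)$ differ in total variation by at most $C_r\sqrt\delta+o(1)$, where $C_r$ depends only on $r$.

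*Proof.* Write $\mathbf n=W+W_{\rm out}$, separating individuals inside and outside $\mathcal A$. Let $W^\flat$ be the constant table with the same total as $W$. We have $\int\gamma=0$ and $E(N\int u_g)^2\le2\delta N$, so
$$
E|W-W^\flat|\le C_r\sqrt{\delta N}.
$$
The one-way margins of $W$ are determined by $\mathcal O$. Among integer tables with these margins, choose $W^*$ nearest to $W^\flat$, breaking ties by a fixed rule. Put $\mathbf n^*=W^*+W_{\rm out}$. Then $|W-W^*|\le2|W-W^\flat|$.

All signs are independent and fair for outcomes in $[1/5,2/5]$. Divide these positions into consecutive pairs, and assign the attributes to the pairs cyclically. Call a pair assigned to $g$ *usable* if its two $g$-signs differ and neither position is a $g$-knot. Exchanging those signs preserves $T$, the law of the data, and the usability of every pair.

Condition on everything except the orientations of the usable pairs. These orientations are independent and fair. Thus $W_{\rm out}$ is a fixed table plus $\sum_vB_vv$. Here $v$ ranges over the finitely many changes in counts caused by exchanging one attribute between two individuals, and the $B_v$ are independent $\operatorname{Bin}(n_v,1/2)$ variables. Knots remove only $O(K)=o(N)$ pairs, so every $n_v\ge c_rN$ with probability tending to one.

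Any two nonnegative integer tables with equal one-way margins are connected by such exchanges. The vectors $v$ therefore generate the lattice of integer tables with zero margins. Hence $W-W^*=\sum_vk_vv$ for integers satisfying $\sum_v|k_v|\le C_r|W-W^*|$.

Shifting $B_v$ by $k_v$ changes its law by at most $C|k_v|/\sqrt{n_v}$ in total variation. Sum over $v$ and take expectations. ∎
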